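# The price of choosing ranks from the product of projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared structure in two data views can be detected by comparing the singular values of a product of estimated projections with a noise bound from random matrix theory. The bound assumes that the two marginal ranks are fixed in advance, but in practice they are revised after the spectrum has been seen. We determine what this choice can produce from noise. The $R^2$ pairs of ranks up to $R$ behave like $R^{2/3}$ independent trials, up to logarithmic factors. The most favorable pair exceeds the noise bound by $\{1+o(1)\}(\log R)^{2/3}$ Tracy–Widom units. The largest attainable number of spurious directions is $\{1+o(1)\}\{4\log R/(3\pi)\}^{1/2}$. We also give a corrected bound that holds at all ranks simultaneously, in finite samples, for signals of any strength and alignment. The main new step in the proofs applies the Schramm–Steif inequality to a Krylov algorithm that locates the edge of the spectrum.

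## 1. Introduction

In a multi-view study, several groups of variables are measured on the same $n$ subjects, and one asks which directions of variation the groups share. Sergazinov et al. (2024) keep $a$ leading singular vectors of one view and $b$ of the other, and multiply the two projections. Singular values of the product below a threshold $\lambda_+^{1/2}$ are attributed to chance. This threshold is the limiting largest cosine between independent random subspaces of dimensions $a$ and $b$.

Their method includes a diagnostic plot of the spectrum, which they use to revise $a$ and $b$. In their colorectal cancer analysis, the diagnostic and scree plots lead from ranks $(40,42)$ to $(16,16)$. Under pure noise a scree plot is independent of the singular vectors, so consulting it has no cost. The diagnostic plot, however, displays the statistic being tested.

This raises a question: how much apparent shared structure can be obtained by choosing the ranks, and how far must the noise bound be raised to make any choice safe?

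### 1.1 Our contributions

We answer both parts with sharp constants.

First, we show that the effective number of rank pairs is $R^{2/3}$, up to logarithmic factors (Theorem 3.1). This holds whether $R$ is proportional to $n$ or much smaller.

Second, we find the largest excess over the noise bound (Theorem 3.2) and the largest number of singular values above it (Theorem 3.3). Both diverge. Hence, with probability tending to one, some choice of ranks produces a false discovery.

Third, we construct a noise bound that is valid under any choice of ranks (Theorem 4.1). In the presence of signal the estimated subspaces are not uniformly distributed, and Sergazinov et al. (2024) leave the effect of this on the noise bound to future work. We handle it by an exact coupling with uniformly distributed subspaces.

### 1.2 Related works

At one pair of ranks, the null spectrum is described by Wachter (1980) and its edge fluctuations by Johnstone (2008). The random direction bound of Feng et al. (2018) is also calibrated for given ranks. Song et al. (2016) search over both ranks in canonical correlation analysis, using tests calibrated pair by pair. Recent work treats minimax estimation of the joint subspace (Song et al., 2026) and sequential tests for its rank (Kim and Jung, 2026). We know of no earlier result on the maximum over rank pairs.

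The closest results concern one nested sequence of Wigner matrices. Paquette and Zeitouni (2017) found a law of fractional logarithm for the largest eigenvalues of the minors of a complex Gaussian matrix. Baslingker et al. (2024) completed it, and Bao et al. (2025) proved it for general Wigner matrices. We follow their overall plan, which combines tail estimates, persistence at nearby sizes and decorrelation at distant sizes.

Our array has two parameters, includes pairs that are not nested, and has unbounded aspect ratios. We also track a growing number of singular values. For persistence, we adapt the martingale idea of Bao et al. (2025) from the top eigenvalue to the Stieltjes transform. For decorrelation, which they obtain from Dyson Brownian motion, we use the method that Schramm and Steif (2010) developed for dynamical percolation. Our argument is short, but unlike that of Bao et al. it needs rotational invariance.

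The constant in Theorem 3.3 comes from the probability $\exp\{-\pi k^2/2+o(k^2)\}$ that $k$ singular values exceed the edge. Zhong (2024) proves large deviation results on this scale for the limiting Airy process. We need the explicit constant for finite matrices and derive it directly.

## 2. Model

### 2.1 Notation

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. For a matrix $M$, $\sigma_j(M)$ is its $j$th largest singular value, $\|M\|=\sigma_1(M)$, and $M_{[a,b]}$ is its upper left $a\times b$ corner. The projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$. Constants $c,C>0$ depend only on quantities declared fixed, and $u\asymp v$ means $cv\le u\le Cv$. Throughout, $L=\log R$.

### 2.2 Setup

We observe $Y_i=X_i+Z_i\in\mathbb R^{n\times p_i}$ for $i=1,2$, where $X_i$ is deterministic with rank $r_i$. As in Sergazinov et al. (2024), $\operatorname{col}(X_i)=\mathcal J\oplus\mathcal N_i\oplus\mathcal O_i$ splits into joint, non-orthogonal individual and orthogonal individual parts. The noise bound should be exceeded by at most
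$$d=\operatorname{rank}(P_{\operatorname{col}(X_1)}P_{\operatorname{col}(X_2)})=\dim\mathcal J+\dim\mathcal N_1$$
singular values.

**Assumption 1** (Invariant noise). The matrices $Z_1,Z_2$ are independent, and $HZ_i$ has the law of $Z_i$ for every orthogonal $H$.

This covers independent centered Gaussian rows with an arbitrary common feature covariance.

**Assumption 2** (Range of ranks). $R\to\infty$ and $R\le(1/2-\eta)n$ for a fixed $\eta>0$.

Let $\widehat U_i$ contain the first $R$ left singular vectors of $Y_i$, with signs and ties resolved uniformly at random. For $a,b\le R$, let $\widehat M_{a,b}$ be the product of the projections onto the first $a$ columns of $\widehat U_1$ and the first $b$ columns of $\widehat U_2$. Its nonzero singular values are those of $(\widehat U_1^\top\widehat U_2)_{[a,b]}$.

Define acute angles by $\sin^2\alpha=a/n$ and $\sin^2\beta=b/n$, and set
$$\psi_+=\alpha+\beta,\qquad\lambda_+=\sin^2\psi_+,\qquad\theta=\Big(\frac{\cot2\alpha+\cot2\beta}{4n^2}\Big)^{1/3},\qquad\tau=\theta\cos\psi_+ .$$
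All four depend on $(a,b)$. The noise bound of Sergazinov et al. (2024) is $\lambda_+^{1/2}$. We call $\tau$ a Tracy–Widom unit, since it is the scale on which the largest singular value fluctuates under pure noise.

## 3. The Product of Projections Over All Ranks

### 3.1 The effective number of rank pairs

Let
$$\nu_{a,b}(x)=\#\{j\le a\wedge b:\ \arcsin\sigma_j(\widehat M_{a,b})>\psi_++x\theta\}.$$
Thus $\nu_{a,b}(0)$ counts the singular values above the noise bound. All proofs are in Appendix A.

**Theorem 3.1** (Effective number of rank pairs). *Suppose Assumptions 1–2 hold and $X_1=X_2=0$.*

*(a) There is a deterministic set $\mathcal G$ of rank pairs that contains at most $t^{2/3}L^C$ pairs with $a\wedge b\le t$, for each $t\ge1$, such that with probability tending to one*
$$\max_{a,b\le R}\nu_{a,b}(x)\le\max_{(a,b)\in\mathcal G}\nu_{a,b}(x-2)\qquad\text{for all }x\in[0,L].$$

*(b) Fix $\epsilon>0$, and let $1\le k\le L$ and $0\le x\le L$. Suppose that $\Pr\{\nu_{a,b}(x+1)\ge k\}\ge R^{-2/3+\epsilon}$ for all $a,b\in[R/2,R]$. Then, with probability tending to one, $\nu_{a,b}(x)\ge k$ for some $a,b\in[R/2,R]$.*

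Part (b) rests on an algorithmic fact. About $R^{1/3}$ matrix–vector products locate the edge of the spectrum, and they reveal a fraction of about $R^{-2/3}$ of the matrix. An event decided by so small a fraction of the input is sensitive to the removal of columns.

### 3.2 Size and number of spurious singular values

When $X_1=X_2=0$, the matrix $\widehat U_1^\top\widehat U_2$ is distributed as a corner of a Haar orthogonal matrix $O$ of order $n$. The largest standardized excess over the noise bound then has the law of
$$T=\max_{a,b\le R}\frac{\|O_{[a,b]}\|-\lambda_+^{1/2}}{\tau}.\tag{1}$$

**Theorem 3.2** (Largest excess). *Under Assumption 2, $T/(\log R)^{2/3}\to1$ in probability and in mean.*

A Bonferroni correction over all $R^2$ pairs gives $(3\log R)^{2/3}$, which is more than twice as large.

**Theorem 3.3** (Largest number of spurious directions). *Suppose Assumptions 1–2 hold and $r_1+r_2=o\{(\log R)^{1/2}\}$. Then*
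$$\frac{\max_{a,b\le R}\#\{j:\sigma_j(\widehat M_{a,b})>\lambda_+^{1/2}\}}{(\log R)^{1/2}}\longrightarrow\frac{2}{(3\pi)^{1/2}}\qquad\text{in probability.}$$

The limit does not depend on the strength of the signals or on the angles between them. For instance, it holds for two views with strong, mutually orthogonal signals of bounded rank. The spurious singular values are few and lie close to the edge, so a small correction should remove them.

## 4. Proposed Noise Bound for Data-Dependent Ranks

Choose a level $\gamma\in(0,1)$, a maximal rank $R<n/2$, and an upper bound $\bar r\le n/3$ on $r_1\vee r_2$.

**(i) Calibration.** Let $t_\gamma=\gamma^{-1}\int_{1-\gamma}^1F_T^{-1}(u)\,du$ be the mean of the top fraction $\gamma$ of the law of (1). It depends only on $(n,R,\gamma)$ and can be approximated by simulating Haar matrices.

**(ii) Corrected bound.** In every diagnostic plot, replace $\lambda_+^{1/2}$ by
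$$c_{a,b}=\frac{\lambda_+^{1/2}+t_\gamma\tau}{1-\bar r/n}.$$

**(iii) Choice of ranks.** Choose $a,b\le R$ in any way. To avoid choosing, report
$$\widehat d=\max_{a,b\le R}\#\{j:\sigma_j(\widehat M_{a,b})>c_{a,b}\}.$$

**Theorem 4.1** (Simultaneous validity). *Under Assumption 1, for every $n$ and all signals of rank at most $\bar r$,*
$$\Pr\{\sigma_{d+1}(\widehat M_{a,b})\le c_{a,b}\text{ for all }a,b\le R\}\ge1-\gamma .$$
*Equivalently, $\Pr(\widehat d\le d)\ge1-\gamma$. Under Assumption 2 with $\gamma$ fixed, $t_\gamma/(\log R)^{2/3}\to1$.*

If $\bar rR^{2/3}=O(n)$, as holds whenever $\bar r\le n^{1/3}$, then
$$c_{a,b}=\lambda_+^{1/2}+\{1+o(1)\}(\log R)^{2/3}\tau .$$
By Theorem 3.2, no bound of the form $\lambda_+^{1/2}+t\tau$ with a smaller leading constant has level $\gamma$. The correction tends to zero uniformly, so a singular value that stays a fixed distance above the original bound is still detected.

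## 5. Conclusion

Unrestricted choice of the marginal ranks invalidates the usual noise bound. A shift of $(\log R)^{2/3}$ Tracy–Widom units is necessary and sufficient to restore it, to leading order.

Our results concern the separation of aligned directions from noise. They do not address the separation of $\mathcal J$ from $\mathcal N_i$, for which Sergazinov et al. (2024) use a second, bootstrap threshold. The limits in Section 3 may be approached slowly, so calibration should use $t_\gamma$ itself. Second-order terms, and noise that is not rotationally invariant, remain open.

## Appendix A. Technical details

Sections A.1–A.3 concern corners of a Haar matrix $O$, with $a,b\le(1/2-\eta)n$. Put
$$N=a\wedge b,\quad m=a\vee b,\quad A=|a-b|,\quad B=n-a-b,\quad\omega=\theta\sin2\psi_+ .$$
Then $A+B+2N=n$ and
$$\lambda_+\asymp m/n,\qquad1-\lambda_+\asymp1,\qquad\theta\asymp n^{-1/2}N^{-1/6},\qquad\omega\asymp m^{1/2}N^{-1/6}/n.\tag{2}$$
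We also have
$$b-a=n\sin\psi_+\sin(\beta-\alpha),\qquad B=n\cos\psi_+\cos(\beta-\alpha).\tag{3}$$
It follows that $V_0(\psi)=A^2/\sin^2\psi+B^2/\cos^2\psi$ satisfies
$$V_0(\psi_+)=n^2,\qquad V_0'(\psi_+)=\theta^{-3}.\tag{4}$$
The squared singular values $\lambda_1,\dots,\lambda_N$ of $O_{[a,b]}$ have density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(A-1)/2}(1-\lambda_i)^{(B-1)/2}\tag{5}$$
(Muirhead, 1982, Ch. 11). An event holds with *overwhelming probability* if it fails with probability $O(R^{-p})$ for every fixed $p$.

### A.1 Tail probabilities at one pair of ranks

Let $K_{\rm Ai}(x,y)=\{\operatorname{Ai}(x)\operatorname{Ai}'(y)-\operatorname{Ai}'(x)\operatorname{Ai}(y)\}/(x-y)$ be the Airy kernel.

**Lemma A.1.** *Fix $s\in\mathbb R$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $K_{\rm Ai}$ on $L^2(s,\infty)$ are positive, and $\log\mu_j=-2\pi j+o(j)$.*

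*Proof.* After translation, the operator is the square of the operator with kernel $\operatorname{Ai}(x+y+s)$ on $L^2(0,\infty)$. The latter shares its eigenfunctions with $-\partial_x\,x\,\partial_x+x(x+s)$ (Tracy and Widom, 1994; Shen and Serkh, 2021). These eigenfunctions $f_j$ are complete and regular at zero. If they are ordered by their differential eigenvalues $\chi_j\to\infty$, then $f_j$ has $j-1$ positive zeros.

Both sides of $\int_0^\infty\operatorname{Ai}(x+y+s)f_j(y)\,dy=\gamma_jf_j(x)$ are entire, so the identity holds on $\mathbb R$. The Airy transform is unitary on $L^2(\mathbb R)$. Hence $\gamma_j\ne0$ and
$$\gamma_j^2=\int_0^\infty f_j^2\Big/\int_{-\infty}^\infty f_j^2 .$$

Set $\Lambda=\chi_j^{3/4}$ and $f(t)=f_j(\chi_j^{1/2}t)/f_j(0)$. Then
$$(tf')'=\Lambda^2qf,\qquad q(t)=t^2+s\chi_j^{-1/2}t-1.$$
Fix a small $\epsilon>0$ and follow the envelope $|f|+|tf'|/\Lambda$ through four kinds of region.

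- On $[-\epsilon,\epsilon]$, Picard iteration gives $|f-1|\le\sum_{l\ge1}(2\Lambda^2|t|)^l/l!^2$. So $f\ge1/2$ on $[0,c\Lambda^{-2}]$, and the envelope is at most $e^{C\Lambda\sqrt\epsilon}$. Sturm comparison with $J_0(C\Lambda\sqrt t)$ allows $O(1+\Lambda\sqrt\epsilon)$ positive zeros.
- Within $\epsilon$ of $\pm1$, the envelope changes by a factor $e^{O(\Lambda\epsilon)}$ by Gronwall's inequality. There are $O(1+\Lambda\epsilon)$ zeros.
- Beyond $1+\epsilon$, $|f|$ decreases and has no zeros. Also $\int_0^\infty qf^2\le0$, so $\int_2^\infty f^2\le C\int_0^2f^2$.
- On the three remaining intervals, the Liouville–Green theorem (Olver, 1974, Ch. 6) gives solutions $|tq|^{-1/4}\exp\{\pm\Lambda\int(q/t)^{1/2}\}\{1+O(1/\Lambda)\}$, uniformly and with the corresponding derivatives. They oscillate on $[\epsilon,1-\epsilon]$ and on $(-\infty,-1-\epsilon]$, with square-integrable amplitude. On $[-1+\epsilon,-\epsilon]$, the equation shows that $f\ge1$ and that $f$ increases as $t$ decreases. The coefficient of the growing solution is therefore comparable to the envelope at $-\epsilon$.

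Let $I=\int_0^1\{(1-t^2)/t\}^{1/2}dt$. Letting $j\to\infty$ and then $\epsilon\to0$, we obtain
$$j=\Lambda I/\pi+o(\Lambda),\qquad\int_0^\infty f^2=e^{o(\Lambda)},\qquad\int_{-\infty}^0f^2=e^{2\Lambda I+o(\Lambda)}.$$
Thus $\gamma_j^2=e^{-2\pi j+o(j)}$. Decreasing rearrangement preserves this estimate. ∎

**Lemma A.2.** *Write $\nu=\nu_{a,b}$ and fix $s\in\mathbb R$. Uniformly in $a,b,n$:*

1. $\Pr\{\nu(x)\ge1\}\le C\exp\{-\frac23(x-C)_+^{3/2}\}$ *for $x\ge0$;*
2. $\Pr\{\nu(x)\ge1\}\ge\exp[-\{\frac23+o(1)\}x^{3/2}]$ *if $x\to\infty$ and $x=o(\log N)$;*
3. $\Pr\{\nu(s)\ge k\}\le C^k/\lfloor k/2\rfloor!$ *for $k\ge1$;*
4. $\log\Pr\{\nu(s)\ge k\}=-\{\pi/2+o(1)\}k^2$ *if $k\to\infty$ and $k=o(\log N)$.*

*Proof.* **The unitary ensemble.** Let $\tilde\nu(x)$ be the count above the same threshold for $N$ points with density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^A(1-\lambda_i)^B$. Use the coordinate $x$ given by $\lambda(x)=\sin^2\psi$ and $\psi=\psi_++x\theta$.

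The points are determinantal with kernel $K(x,y)=\sum_{j<N}\phi_j(x)\phi_j(y)$. The orthonormal Jacobi functions $\phi_j$ vanish at $\psi=\pi/2$, and we extend them by zero. By Szegő (1975, §4.24), $\phi_j''=(V-e_j)\phi_j$, where
$$V=\theta^2\Big\{V_0-\frac1{4\sin^2\psi}-\frac1{4\cos^2\psi}-n^2\Big\},\qquad e_j=\theta^2\{(A+B+1+2j)^2-n^2\}.$$
Thus $e_j<0$ exactly when $j<N$, and $e_N\asymp-e_{N-1}\asymp N^{-1/3}$. Put $\ell=\log N$. By (2), (4) and Taylor's theorem, for large $N$,
$$V(x)=x+O\{N^{-2/3}(1+x^2)\}\qquad(|x|\le\ell).\tag{6}$$

The function $V_0-1/(4\cos^2\psi)$ is convex, so its tangent at $\psi_+$ gives $V(x)\ge x-C_0$ for all $x\ge0$ and all $N$. Let $x_0=C_0+2$. For $x\ge x_0$ and $t\ge0$, the maximum principle yields
$$|\phi_j(x+t)|\le|\phi_j(x)|\operatorname{Ai}(t)/\operatorname{Ai}(0),\qquad K(x+t,x+t)\le Ce^{-4t^{3/2}/3}K(x,x).\tag{7}$$
The first bound holds for $j<N$, and for $j=N$ when $N$ is large.

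**Airy approximation.** Let $N$ be large. For $j=N-1,N$, let $u_j$ be the multiple of $\phi_j$ that equals $\operatorname{Ai}(x_0-e_j)$ at $x_0$. The difference $\Delta=u_j-\operatorname{Ai}(\cdot-e_j)$ satisfies
$$\Delta''=(V-e_j)\Delta+(V-x)\operatorname{Ai}(x-e_j),\qquad\Delta(x_0)=0,\qquad\Delta(\ell)=O(1/N).$$
Since $V-e_j\ge1$ on $[x_0,\ell]$, the maximum principle and (6) give $\Delta=O(N^{-2/3})$ there. Hence $\Delta''$ and $\Delta'$ are $O(\ell N^{-2/3})$. Gronwall's inequality extends the bound $O(\ell N^{-2/3})$ to $[s,x_0]$. Therefore, in $C^1[s,\ell]$,
$$u_N=\operatorname{Ai}+O(N^{-1/4}),\qquad w:=\frac{u_{N-1}-u_N}{e_N-e_{N-1}}=\operatorname{Ai}'+O(N^{-1/4}).$$
By the Christoffel–Darboux formula, there is a number $c_*$ such that on $[s,\ell]^2$
$$K(x,y)=c_*\,\omega\,\frac{u_N(x)w(y)-w(x)u_N(y)}{\lambda(x)-\lambda(y)}=c_*\{K_{\rm Ai}(x,y)+O(N^{-1/4})\}.\tag{8}$$

To bound $c_*$, fix a smooth, compactly supported unit vector $f$ with $\langle f,-f''+xf\rangle\le-2$, and decrease $s$ to cover its support. Let $\mathcal H=-\partial^2+V$. Since $K$ projects onto the eigenfunctions of $\mathcal H$ with negative eigenvalues,
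$$-1\ge\langle f,\mathcal Hf\rangle\ge\langle Kf,\mathcal Hf\rangle\ge-C\|Kf\|.$$
So $\langle f,Kf\rangle\asymp1$. Since $\langle f,K_{\rm Ai}f\rangle>0$, (8) gives $c_*\asymp1$.

From (7) and (8), or from $\tilde\nu\le N$ when $N$ is bounded,
$$E\tilde\nu(s)\le C,\qquad E\tilde\nu(x_0+t)\le Ce^{-4t^{3/2}/3}.\tag{9}$$
On the diagonal, (8) and the differential equation give $K(x,x)\asymp\int_x^\infty u_Nu_{N-1}$ for $x\in[x_0,\ell]$. On this interval $V-e_j\le x+1$, so the maximum principle gives $u_j(x)\ge\operatorname{Ai}(x+1)-\operatorname{Ai}(\ell+1)$. Both $u_j$ are nonnegative beyond $x_0$. Hence, for $x\to\infty$ with $x=o(\ell)$,
$$E\tilde\nu(x)\ge\exp[-\{4/3+o(1)\}x^{3/2}].\tag{10}$$

The count $\tilde\nu(s)$ is a sum of independent Bernoulli variables whose means $\tilde\mu_j$ are the eigenvalues of $K$ on $(s,\infty)$ (Hough et al., 2006). By (7) and (8), $K-c_*K_{\rm Ai}$ has trace and Hilbert–Schmidt norm $O(N^{-1/5})$ on that interval. Let $t\to\infty$ with $t=o(\ell)$. Lemma A.1 gives $\tilde\mu_j=e^{-2\pi j+o(t)}$ for $j\le t$, and comparing traces gives $\sum_{j>t}\tilde\mu_j\le e^{-t}$. Therefore
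$$\log Ee^{t\tilde\nu(s)}=\sum_{j\le t}(t-2\pi j)_++o(t^2)=\frac{t^2}{4\pi}+o(t^2).\tag{11}$$

**The orthogonal ensemble.** Let $\nu'$ be the count for an independent ensemble (5) with $N+1$ points and the same $A,B$. The second, fourth, … largest points of the union of the two ensembles form the unitary ensemble above (Forrester and Rains, 2001, Theorem 4.3; for $N=1$, integrate directly). So $\tilde\nu$ has the law of $\lfloor(\nu+\nu')/2\rfloor$.

The density (5) of the ordered points is log-supermodular, so increasing functions are positively correlated (Karlin and Rinott, 1980). Given that the smallest of the $N+1$ points is $y$, the others have the $N$-point law tilted by the increasing function $\prod(\lambda_i-y)_+$. Given that the largest is $y$, the tilt is the decreasing function $\prod(y-\lambda_i)_+$.

Thus $\nu'$ lies stochastically between $\nu$ and $\nu+1$, and $\Pr(\nu'\ge2)\le\Pr(\nu'\ge1)\Pr(\nu\ge1)$. It follows that, for $t>0$,
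$$\Pr(\nu\ge1)^2\le\Pr(\tilde\nu\ge1)\le3\Pr(\nu'\ge1)^2,\qquad\big|\log Ee^{2t\tilde\nu}-2\log Ee^{t\nu}\big|\le t.$$

Part 1 now follows from (9). For part 2, use $\Pr(\tilde\nu\ge1)\ge1-e^{-E\tilde\nu}$ and (10) with parameters $(a-1,b-1,n-2)$. This change preserves $A$ and $B$, and moves both $\psi_+$ and $\theta$ by $o(\theta)$. Part 3 follows from $\Pr(\tilde\nu\ge j)\le(E\tilde\nu)^j/j!$.

Finally, (11) gives $k^{-2}\log Ee^{uk\nu(s)}\to u^2/(2\pi)$ for $u\ge0$. The limit is zero for $u<0$, because $E\nu(s)\le C$. By the Gärtner–Ellis theorem, $\nu(s)/k$ satisfies a large deviation principle with speed $k^2$ and rate $\pi y^2/2$ on $y\ge0$. This proves part 4. ∎

By part 1, with overwhelming probability
$$\nu_{a,b}(L)=0\qquad\text{for all }a,b\le R.\tag{12}$$

### A.2 Proof of Theorem 3.1(a)

Define
$$s(z)=\sum_{i\le N}\frac1{z-\lambda_i},\qquad S(z)=s(z)+\frac A{2z}-\frac B{2(1-z)},\qquad F_{a,b}(\zeta)=\omega S(\lambda_++\omega\zeta),$$
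and let $y_i=(\lambda_i-\lambda_+)/\omega$. The first lemma uses moments of the loop equation, as in Bourgade et al. (2022).

**Lemma A.3.** *With overwhelming probability, $\sum_i(1+y_i^2)^{-1}\le|F_{a,b}(\mathrm i)|\le L$.*

*Proof.* Let $z=\lambda_++\mathrm i\omega$ and $\xi=\omega|S(z)|$. Every term of $S(z)$ has nonpositive imaginary part, which gives the first inequality.

Integrate by parts in (5) along the vector field $v_i=\lambda_i(1-\lambda_i)/(z-\lambda_i)$. For smooth $\Phi$ this gives
$$E\{(S^2-s'-\mathcal R)\Phi\}=-\frac2{z(1-z)}E\sum_iv_i\,\partial_i\Phi,$$
where
$$z(1-z)\mathcal R=\frac14\Big(\frac{A^2}z+\frac{B^2}{1-z}-n^2\Big)+(1-2z)s+N.$$
By (2) and (4), the bracket is $O(\theta^{-2})$. Since $|s|\le|S|+Cn$, we get $\omega^2|\mathcal R|\le C(1+\xi)$. Moreover,
$$|v_i|\le C|z(1-z)|/\omega,\qquad\omega^2|s'|\le\omega^2\sum_i|\partial_iS|\le\xi .$$
Taking $\Phi=\bar S^2|S|^{2q-4}$ for an integer $q\ge2$ gives $E\xi^{2q}\le CE\xi^{2q-1}+CqE\xi^{2q-2}$. Hence $(E\xi^{2q})^{1/(2q)}\le Cq^{1/2}$, and $\Pr(\xi>L)\le Ce^{-cL^2}$. ∎

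Write $\tilde O(u)$ for a quantity bounded by $uL^C$ with overwhelming probability.

**Lemma A.4.** *Let $\delta=N^{1/6}b^{-1/2}$ and let $C_1$ be a large constant. Suppose $1\le h\le\delta^{-2}L^{-C_1}$ and $b+h\le R$. With overwhelming probability,*
$$|\operatorname{Im}F_{a,b+h}(\zeta)-\operatorname{Im}F_{a,b}(\zeta)|\le L^{-3}\qquad\text{for all }\zeta=t+\mathrm iL^{-5},\ |t|\le3L.$$

*Proof.* The hypothesis gives $\delta\le L^{-C_1/2}$, and (2) gives $\omega/\lambda_+=O(\delta)$. Consider $z=\lambda_++\omega\zeta$ with $|\zeta|\le5L$ and $\operatorname{Im}\zeta\ge L^{-6}$. There $|z|\asymp m/n$, $|1-z|\asymp1$, and $|\zeta-y_i|^{-2}\le L^C(1+y_i^2)^{-1}$. By Lemma A.3, the sum $\sum_i|\zeta-y_i|^{-2}$, the function $F_{a,b}$ and its first two derivatives are all $\tilde O(1)$ on this domain. The exponents in $\tilde O$ do not depend on $C_1$.

**Adding one column.** A superscript $+$ refers to $(a,b+1)$. Let $\lambda_1,\dots,\lambda_a$ be the eigenvalues of $M=O_{[a,b]}O_{[a,b]}^\top$, including any zeros. Given the first $b$ columns of $O$, the next is a uniform unit vector in their orthogonal complement. In the eigenbasis of $M$, its first $a$ entries are $(1-\lambda_i)^{1/2}g_i/\|g\|$, where $g\sim N(0,I_{n-b})$. Hence
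$$\frac{\det(z-M^+)}{\det(z-M)}=\frac{1-z}{\|g\|^2}D(z),\qquad D(z)=\sum_{i>a}\frac{g_i^2}{1-z}-\sum_{i\le a}\frac{g_i^2}{z-\lambda_i}.$$
For either order of $a$ and $b$, we have $S=\partial_z\log\det(z-M)+(b-a)/(2z)-B/\{2(1-z)\}$. Therefore
$$S^+-S=\frac{D'}D+\frac1{2z}-\frac1{2(1-z)},\qquad D=\kappa-S+\Xi,\qquad\kappa(z)=\frac{b-a}{2z}+\frac B{2(1-z)},\tag{13}$$
where $\Xi$ is $D$ with each $g_i^2$ replaced by $g_i^2-1$.

The coefficients of $\Xi$ have Euclidean norm at most $Cnm^{-1/2}+\tilde O(\omega^{-1})=\tilde O(\omega^{-1})$, and those of $\Xi'$ have norm $\tilde O(\omega^{-2})$. So $\Xi=\tilde O(\omega^{-1})$ and $\Xi'=\tilde O(\omega^{-2})$.

**Cancellation of the drift.** The edge moves at speed
$$v=\partial_b\lambda_+=\frac{\sin2\psi_+}{n\sin2\beta}\asymp\delta\omega .$$
By (3), $\kappa(\lambda_+)=1/v$. By (2), $\kappa'=O(\omega^{-2})$ and $\kappa''=O(\delta\omega^{-3})$. It follows that $vD=1+\tilde O(\delta)$ and
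$$\omega D'/D=\omega v(\kappa'-S'+\Xi')+\tilde O(\delta^2).$$
The functions $\omega v\kappa'$, $\omega/z$ and $\omega/(1-z)$ are real on the real axis, and their derivatives in $\zeta$ are $O(\delta^2)$. Their imaginary parts are therefore $O(L\delta^2)$.

Direct differentiation gives $\partial_b\log v=O(1/b)$ and $\partial_b\log\omega=O(1/b)$, and $1/b\le\delta^2$. For $\zeta$ as in the lemma, the point $z^+=\lambda_+^++\omega^+\zeta$ thus equals $z+v+O(L\omega\delta^2)$, and
$$\omega S(z^+)=\omega S(z)+\omega vS'(z^+)+\tilde O(\delta^2).$$
Apply (13) at $z^+$. The terms in $S'$ cancel, which leaves
$$\operatorname{Im}F_{a,b+1}(\zeta)-\operatorname{Im}F_{a,b}(\zeta)=\omega v\operatorname{Im}\Xi'(z^+)+\tilde O(\delta^2).$$

The first term is a martingale difference in $b$. On the event of Lemma A.3, which is determined by the first $b$ columns, its conditional subexponential norm is at most $\delta L^C$. Over $h$ steps, $\delta$ changes by a bounded factor. Bernstein's inequality for martingales bounds the total change by $\tilde O(\delta h^{1/2}+\delta^2h)$, which is at most $L^{-4}$ for large $C_1$. A net of $L^C$ values of $t$ and the bound on $F'$ finish the proof. ∎

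*Proof of Theorem 3.1(a).* Split the rank pairs into $O(L^2)$ dyadic blocks $[2^i,2^{i+1})\times[2^j,2^{j+1})$. With $N_0=2^{i\wedge j}$, divide each block into cells of at most
$$\lceil2^iN_0^{-1/3}L^{-C_1-1}\rceil\times\lceil2^jN_0^{-1/3}L^{-C_1-1}\rceil$$
pairs, using at most $N_0^{2/3}L^C$ cells. Let $\mathcal G$ consist of the lower left pair of each cell. It has the stated size.

A cell with one pair needs no argument. In any other cell, $m\ge L^{C_1}$. Lemma A.4 and its transpose show that $\operatorname{Im}F$ differs by at most $2L^{-3}$ between any pair and the lower left pair. For $x\in[-1,L]$, set
$$H(x)=-\frac1\pi\int_x^{3L}\operatorname{Im}F(t+\mathrm iL^{-5})\,dt .$$
Then $H$ differs by $o(1)$ between the two pairs.

The deterministic terms of $S$ contribute $o(1)$ to $H$, and each $y_i$ contributes a number in $[0,1]$. On $[-2L,2L]$ the coordinates $y$ and $(\psi-\psi_+)/\theta$ differ by $o(1)$, so (12) gives $y_i\le L+1$.

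By Lemma A.3, there are $O(L^3)$ points with $y_i\ge x+1/2$, and each contributes $1-O(L^{-5})$. A point with $y_i\le x-1/2$ contributes at most $CL^{-2}/(1+y_i^2)$. Hence
$$\#\{y_i\ge x+1/2\}-o(1)\le H(x)\le\#\{y_i>x-1/2\}+o(1).$$
Apply this at $x-1$ to both pairs. Since the counts are integers, $\nu_{a,b}(x)$ is at most $\nu(x-2)$ at the lower left pair. A union bound over the $R^2$ pairs completes the proof. ∎

### A.3 Proof of Theorem 3.1(b)

For a square-integrable function $f$ of a standard Gaussian vector, let $f_j$ be its Hermite component of degree $j$. We identify $f_j$ isometrically with a symmetric tensor of order $j$. The next lemma is the inequality of Schramm and Steif (2010), whose proof carries over to linear queries.

**Lemma A.5.** *Suppose a randomized algorithm adaptively reads finitely many linear functionals of a standard Gaussian vector $G$ and returns a bounded value $\Phi$. Let $\Pi$ project onto the span of the functionals read, and let $f=E(\Phi\mid G)$. Then $\|f_j\|_2^2\le j\,\|E\Pi\|\,E\Phi^2$ for $j\ge1$.*

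*Proof.* Let $\mathcal F$ be generated by the algorithm's randomness and the answers. Given $\mathcal F$, the vector $(I-\Pi)G$ is standard Gaussian on $\ker\Pi$. If $w$ is the tensor of $f_j$, then $f_j$ is a polynomial in this vector with top Hermite coefficient $(I-\Pi)^{\otimes j}w$. So
$$E(f_j^2\mid\mathcal F)\ge E(f_j\mid\mathcal F)^2+\|(I-\Pi)^{\otimes j}w\|^2 .$$
The operator $I-(I-\Pi)^{\otimes j}$ is at most the sum of the $j$ copies of $\Pi$ acting on single factors. Taking expectations gives $E\{E(f_j\mid\mathcal F)^2\}\le j\|E\Pi\|\|f_j\|_2^2$. Now apply the Cauchy–Schwarz inequality to $\|f_j\|_2^2=E\{\Phi\,E(f_j\mid\mathcal F)\}$. ∎

Let $G_b$ denote the first $b$ columns of a standard Gaussian matrix with $n$ rows.

**Lemma A.6.** *Suppose $f(G_bH)=f(G_b)$ for all orthogonal $H$, and $b'\le b$. Then*
$$\|E(f_j\mid G_{b'})\|_2^2\le\Big(\frac{b'+j}{b+j}\Big)^{j/2}\|f_j\|_2^2 .$$

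*Proof.* Fix the $j$ row indices in the tensor of $f_j$. What remains is an orthogonally invariant tensor in $(\mathbb R^b)^{\otimes j}$. It vanishes for odd $j$, and for even $j$ it is a combination of the tensors attached to pairings of $\{1,\dots,j\}$. Conditioning restricts the column indices to $\{1,\dots,b'\}$, which gives the same combination in dimension $b'$.

The Gram matrix of the pairing tensors in dimension $b$ is
$$\sum_{\mathsf Y}\Big\{\prod_{(u,v)\in\mathsf Y}(b+2v-u-1)\Big\}\Pi_{\mathsf Y}.$$
Here $\mathsf Y$ ranges over Young diagrams with $j/2$ boxes, and the mutually orthogonal projections $\Pi_{\mathsf Y}$ do not depend on $b$ (Collins and Matsumoto, 2009; Zinn-Justin, 2010). The eigenvalue at $b'$ is zero if $\mathsf Y$ has more than $b'$ rows. Otherwise each of its factors is positive and at most $(b'+j)/(b+j)$ times the factor at $b$. ∎

*Proof of Theorem 3.1(b).* **A polynomial test.** We use a Chebyshev filter with a Gaussian starting block, as in block Krylov methods (Musco and Musco, 2015). For $a,b\in[R/2,R]$, let $t=\sin^2(\psi_++x\theta)$ and
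$$p(\lambda)=y(y-1)\,\mathsf T_J(2y-1)^2,\qquad y=\lambda/t,\qquad J=\lceil C_2R^{1/3}L\rceil,$$
where $\mathsf T_J$ is the Chebyshev polynomial. Then $p(0)=0$, $-1\le p\le0$ on $[0,t]$, and $p\ge0$ above $t$. Since $\omega/\lambda_+\asymp R^{-2/3}$, a large $C_2$ gives $p\ge R^{10}$ above $\sin^2\{\psi_++(x+1)\theta\}$.

Let $M=O_{[a,b]}O_{[a,b]}^\top$, and let $\Gamma$ be an independent $a\times k$ standard Gaussian matrix. Define
$$\Phi=1\wedge\big[\lambda_{\min}\{\Gamma^\top p(M)\Gamma\}\big]_+,\qquad f^{a,b}=E(\Phi\mid O).$$
Because $p(0)=0$, $f^{a,b}$ depends only on the nonzero singular values of $O_{[a,b]}$. It is therefore unchanged if the roles of rows and columns are exchanged. Moreover,
$$\tfrac12\mathbf 1\{\nu_{a,b}(x+1)\ge k\}\le f^{a,b}\le\mathbf 1\{\nu_{a,b}(x)\ge k\}.\tag{14}$$
Indeed, $\Phi>0$ requires $k$ positive eigenvalues of $p(M)$. If $\nu_{a,b}(x+1)\ge k$, the smallest eigenvalue in $\Phi$ is at least $R^{10}\sigma_k(\Gamma_1)^2-\|\Gamma\|^2$, where $\Gamma_1$ is a $k\times k$ Gaussian matrix. This exceeds one with probability at least $1/2$.

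**Few queries suffice.** Generate the columns of $O$ by Gram–Schmidt, so that $M=\{G_b(G_b^\top G_b)^{-1}G_b^\top\}_{[a,a]}$. A Neumann series gives a polynomial $p_0$ of degree $O(L^3)$ with $|up_0(u)-1|\le e^{-L^3}$ on $[1/20,4]$. With overwhelming probability this interval contains the spectrum of $G_b^\top G_b/n$.

Replace $(G_b^\top G_b)^{-1}$ by $p_0(G_b^\top G_b/n)/n$ to define $\tilde M$, $\tilde\Phi$ and $\tilde f=E(\tilde\Phi\mid G_b)$. On the same event, $\tilde M$ lies between $(1\pm e^{-L^3})M$ in the semidefinite order. By (12), both spectra then lie in $[0,t(1+CLR^{-2/3})]$, where $t|p'|\le e^{CL^{3/2}}$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in the Frobenius norm. Hence $\|\tilde\Phi-\Phi\|_2\le R^{-9}$.

Computing $\tilde\Phi$ from $\Gamma$ takes $q=O(R^{1/3}L^5)$ products of $G_b$ or $G_b^\top$ with vectors. Let $\mathcal V\subset\mathbb R^b$ and $\mathcal W\subset\mathbb R^n$ be the spans of the vectors used. Then $\Pi\preceq I\otimes P_{\mathcal V}+P_{\mathcal W}\otimes I$.

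The computation is equivariant under $(G_b,\Gamma)\mapsto(\operatorname{diag}(H_1,H_2)G_bH_3,\,H_1\Gamma)$ for orthogonal $H_1,H_2,H_3$ of orders $a$, $n-a$ and $b$. So $EP_{\mathcal V}$ is scalar, and $EP_{\mathcal W}$ is block diagonal with two scalar blocks. Both have trace at most $q$. Therefore
$$\|E\Pi\|\le4q/R\le\rho:=CR^{-2/3}L^5 .$$

**Second moment.** Take two distinct pairs, with functions $f,f'$ and means $P,P'$. By (14), $P,P'\ge R^{-2/3+\epsilon}/2$. Let $h=|a-a'|\vee|b-b'|$. After transposing and relabeling, we may assume $h=b-b'$. Lemma A.6 gives
$$|\operatorname{cov}(\tilde f,\tilde f')|\le\sum_{j\ge1}\exp\Big\{-\frac{hj}{4(R+j)}\Big\}\|\tilde f_j\|_2\|\tilde f'_j\|_2 .$$
We have $E\tilde\Phi^2\le2P$, and likewise for the second pair. By Lemma A.5, the terms with $j\le R$ sum to at most $2\rho(PP')^{1/2}\sum_jje^{-hj/(8R)}$. The other terms sum to at most $2e^{-h/8}(PP')^{1/2}$. Hence
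$$|\operatorname{cov}(f,f')|\le C\rho\,(PP')^{1/2}R^2/h^2 .$$

Let $Z=\sum f^{a,b}/Ef^{a,b}$, summed over $a,b\in[R/2,R]$, so that $EZ\asymp R^2$. Each pair has $O(h)$ others at distance $h$, and $\operatorname{var}f\le P$. Therefore
$$\Pr(Z=0)\le\frac{\operatorname{var}Z}{(EZ)^2}\le CR^{2/3-\epsilon}\Big(R^{-2}+\rho\sum_{h\le R}\frac1h\Big)\le CR^{-\epsilon}L^6 .$$
The claim follows from (14). ∎

### A.4 Proof of Theorems 3.2 and 3.3

The next lemma reduces the model with signals to Haar corners.

**Lemma A.7.** *Suppose Assumption 1 holds and $r_1\vee r_2\le\bar r\le n/3$. There are a deterministic orthogonal $W$ with $\operatorname{rank}(W-I)=d$, and random matrices $O'$ and $O''$, each distributed as $O_{[R,R]}$, such that*
$$\operatorname{rank}(O'-\widehat U_1^\top\widehat U_2)\le r_1+r_2+d,\qquad E(O''\mid\widehat U_1,\widehat U_2)=(1-\bar r/n)\,\widehat U_1^\top W\widehat U_2 .$$

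*Proof.* The space $\mathcal J\oplus\mathcal N_2$ has dimension $d$. Let $W$ exchange an orthonormal basis of it with $d$ orthonormal vectors perpendicular to both signal spaces, and fix the orthogonal complement of these $2d$ vectors. Then $\mathcal S_1=\operatorname{col}(X_1)$ and $\mathcal S_2=W\operatorname{col}(X_2)$ are orthogonal. Let $E_i$ be an orthonormal basis of $\mathcal S_i$, and let $\mathbb G_i$ be the group of orthogonal maps that fix $\mathcal S_i$ pointwise. The matrices $\widehat U_1$ and $W\widehat U_2$ are independent, with laws invariant under $\mathbb G_1$ and $\mathbb G_2$ respectively.

Suppose $Q$ is a random orthogonal matrix, independent of the data, such that $E_1^\top QE_2$ is distributed as a Haar corner. The double coset $\mathbb G_1Q\mathbb G_2$ is determined by $E_1^\top QE_2$. Hence $H_1^\top QH_2$ is Haar distributed when the $H_i$ are independent and Haar on $\mathbb G_i$. By invariance, $\widehat U_1^\top QW\widehat U_2$ has the law of $\widehat U_1^\top H_1^\top QH_2W\widehat U_2$, which is that of $O_{[R,R]}$.

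Let $\Theta$ be an independent copy of $O_{[r_1,r_2]}$. In the decomposition of $\mathbb R^n$ into $\mathcal S_1$, $\mathcal S_2$ and their complement, put
$$Q'=\begin{pmatrix}(I-\Theta\Theta^\top)^{1/2}&\Theta&0\\-\Theta^\top&(I-\Theta^\top\Theta)^{1/2}&0\\0&0&I\end{pmatrix}.$$
This matrix is orthogonal, and $O'=\widehat U_1^\top Q'W\widehat U_2$ has the first property.

By symmetry, $EQ'=\operatorname{diag}(c_1I,c_2I,c_3I)$ with $c_3=1$. Since $(1-u)^{1/2}\ge1-u$ on $[0,1]$, we have $c_1\ge1-r_2/n$ and $c_2\ge1-r_1/n$. Multiply the $l$th block row of $Q'$ by an independent random sign with mean $(1-\bar r/n)/c_l$, and call the result $Q''$. Its corner $\pm\Theta$ has the law of $\Theta$, and $EQ''=(1-\bar r/n)I$. Take $O''=\widehat U_1^\top Q''W\widehat U_2$. ∎

*Proof of Theorem 3.2.* By concavity of the sine, $T>x$ implies $\nu_{a,b}(x)\ge1$ for some pair. For $x=(1+\epsilon)L^{2/3}$, Theorem 3.1(a) and Lemma A.2(1) bound the probability of this by
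$$R^{2/3}L^C\exp\{-\tfrac23(x-C)^{3/2}\}+o(1)\to0 .$$
For $x=(1-\epsilon)L^{2/3}$, Lemma A.2(2) verifies the hypothesis of Theorem 3.1(b) with $k=1$. With probability tending to one, some pair then has $\nu_{a,b}(x)\ge1$, and so $T\ge x-O(x^2\theta)=x-o(1)$.

Finally, the pair $(1,1)$ shows that $T\ge-C$. Lemma A.2(1) gives $\Pr(T>x)\le CR^2\exp\{-\frac23(x-C)_+^{3/2}\}$. Thus $T/L^{2/3}$ is uniformly integrable. ∎

*Proof of Theorem 3.3.* A perturbation of rank $r$ changes the number of singular values above a threshold by at most $r$. By Lemma A.7, it suffices to treat Haar corners. Let $k_*=\{4L/(3\pi)\}^{1/2}$, so that $\pi k_*^2/2=2L/3$.

For $k=\lfloor(1-\epsilon)k_*\rfloor$, Lemma A.2(4) with $s=1$ verifies the hypothesis of Theorem 3.1(b) with $x=0$. This gives the lower bound.

For $k=\lceil(1+\epsilon)k_*\rceil$, use Theorem 3.1(a) and sum $\Pr\{\nu_{a,b}(-2)\ge k\}$ over $\mathcal G$. By Lemma A.2(4), the pairs with $\log N\ge k(\log k)^{1/2}$ contribute at most
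$$R^{2/3}L^CR^{-(2/3)(1+\epsilon)^2+o(1)}\to0 .$$
By Lemma A.2(3), the remaining pairs contribute at most $e^{k(\log k)^{1/2}}L^CC^k/\lfloor k/2\rfloor!\to0$. ∎

### A.5 Proof of Theorem 4.1

Since $\operatorname{rank}(W-I)=d$, Weyl's inequality gives $\sigma_{d+1}(\widehat M_{a,b})\le\|(\widehat U_1^\top W\widehat U_2)_{[a,b]}\|$. By Lemma A.7 and Jensen's inequality, for all $a,b\le R$,
$$(1-\bar r/n)\,\sigma_{d+1}(\widehat M_{a,b})\le E\big(\|O''_{[a,b]}\|\ \big|\ \widehat U_1,\widehat U_2\big).$$
Compute $T$ from $O''$, and let $\mathcal B$ be the event that $\sigma_{d+1}(\widehat M_{a,b})>c_{a,b}$ for some pair. On $\mathcal B$ we have $E(T\mid\widehat U_1,\widehat U_2)>t_\gamma$. So $E(T\mid\mathcal B)>t_\gamma$ if $\Pr(\mathcal B)>0$.

We finish with the usual tail-mean argument for convex order (Meilijson and Nádas, 1979). The mean of $T$ on an event of probability at least $\gamma$ cannot exceed $t_\gamma$. Hence $\Pr(\mathcal B)<\gamma$.

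Lastly, $|t_\gamma-L^{2/3}|\le\gamma^{-1}E|T-L^{2/3}|=o(L^{2/3})$ by Theorem 3.2. ∎
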